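# The CQ Algorithm for Nonnegative Multichannel Deconvolution Converges Uniformly but Not Always in Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the consistent split feasibility problem $x\ge 0$, $a*x=b$ for square summable vector arrays on $\mathbb Z^d$, where $a$ is a finitely supported matrix kernel. The CQ algorithm, and more generally the cyclic algorithm with linearly regular cutters, always converges uniformly. It converges in norm if $\sum_\nu a(\nu)$ annihilates no nonzero nonnegative vector. Our main result is that norm convergence can fail without this condition, even for $d=2$ and finitely supported rational $a$ and $b$. We also construct such a problem in which no solution is computable and every algorithm approaches the solution set more slowly than any computable rate. The kernels in these examples have many channels and entries of both signs.

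## 1 Introduction

The split feasibility problem (SFP) of Censor and Elfving [9] asks for a point $x$ such that

$$x\in C\quad\text{and}\quad Ax\in Q. \tag{1.1}$$

Here $A:\mathcal H\to\mathcal K$ is a bounded linear operator between real Hilbert spaces, and $C$ and $Q$ are closed and convex. The basic method is Byrne's CQ algorithm [8]:

$$x_{n+1}=P_C[x_n+\gamma A^*(P_Q-I)Ax_n],\qquad 0<\gamma<2/\|A\|^2. \tag{1.2}$$

Censor and Segal [10] allowed $C$ and $Q$ to be the common fixed point sets of cutters $U_i$ and $T_i$. For that problem Xu [21] (see also [19]) introduced the cyclic algorithm

$$x_{n+1}=U_{[n]}[x_n+\gamma A^*(T_{[n]}-I)Ax_n], \tag{1.3}$$

where $[n]\in\{1,\dots,p\}$ is congruent to $n$ modulo $p$. He proved its weak convergence under a demiclosedness assumption.

Hundal's example [13] shows that (1.2) need not converge in norm; see [20]. Related examples have recently been found for Cesàro means of alternating projections [4], the Douglas–Rachford algorithm [7] and FISTA [22]. Neumann [16] showed that a computable nonexpansive mapping may have fixed points but no computable one.

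In all these results the infinite-dimensional set or operator is designed for the purpose. It is natural to ask, as Borwein, Sims and Tam [6] did for norm convergence, whether the problems met in practice behave better.

We consider the model problem of signal and image restoration. Let $\mathcal H=\ell^2(\mathbb Z^d;\mathbb R^m)$ and $\mathcal K=\ell^2(\mathbb Z^d;\mathbb R^{m'})$. Let $a\neq0$ be a finitely supported array of $m'\times m$ matrices, and let $b\in\mathcal K$. The nonnegative deconvolution problem is that of

$$\text{finding } x\in\mathcal H \text{ such that } x\ge0 \text{ and } Ax:=a*x=b. \tag{1.4}$$

For this problem (1.2) is the projected Landweber iteration, whose weak convergence goes back to Eicke [11]:

$$x_{n+1}=\big(x_n-\gamma A^*(Ax_n-b)\big)_+ . \tag{1.5}$$

If $a$ and $b$ are rational and finitely supported, then (1.4) is specified by finitely many integers. We show that such problems already exhibit both phenomena above. For consistent problems our results are the following.

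1. Algorithm (1.5), and algorithm (1.3) with linearly regular cutters, converge in $\ell^s$ for every $2<s\le\infty$. They converge in $\ell^2$ if the matrix $\sum_\nu a(\nu)$ has no nonzero nonnegative null vector (Theorem 3.1).
2. The exponent $2$ cannot be included in general. There is a rational kernel on $\mathbb Z^2$ with the following property. For every $\delta\in(0,1)$ there is a finitely supported rational $b$ such that (1.5), started at $0$ with any admissible $\gamma$, never reduces the distance to the solution set by more than the fraction $\delta$ (Theorem 3.6 and Corollary 3.7).
3. There is a problem (1.4) on $\mathbb Z^2$, with finitely supported rational data, none of whose solutions is computable. On it, every computable sequence approaches the solution set more slowly than any computable rate (Theorem 3.10).

The last two results come from one encoding theorem (Theorem 3.5). For a fixed kernel, finitely supported data can impose any recursively enumerable family of rational linear inequalities on the unit cube of $\ell^2$. They can also make each inequality as weakly felt as we wish.

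Several ingredients are classical. Simulating a Turing machine by local rules in the plane comes from tiling theory [5]; see [12] for periodic Boolean constraints. The curve in Theorem 3.6 is the one underlying Hundal's cone. The use of translates in Theorem 3.1 is the concentration-compactness device of Lions [14].

Section 2 collects definitions and lemmas. Section 3 contains the convergence theorem, the encoding and its consequences.

## 2 Preliminaries

We use the following notation for Problem (1.4):

- $C=\{x\in\mathcal H:x\ge0\}$, with inequalities understood entrywise;
- $\Omega$ is the solution set;
- $\operatorname{res}(x)=\max\{\|Ax-b\|,\ \|A\|\operatorname{dist}(x,C)\}$;
- $u[\nu]$ is the translate of an array $u$, given by $u[\nu](\nu')=u(\nu'-\nu)$;
- $\mathbf 1_\nu$ is the unit impulse at the site $\nu$;
- $(e_i)_{i\ge0}$ is the standard basis of $\ell^2$, and $Y=\{\xi\in\ell^2:0\le\xi_i\le1\text{ for all }i\}$.

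**Definition 2.1** ([3]). An operator $T$ with $\operatorname{Fix}(T)\ne\emptyset$ is a *cutter* if $\langle z-Tx,x-Tx\rangle\le0$ for all $x$ and all $z\in\operatorname{Fix}(T)$.

Expanding the inner product gives, for $z\in\operatorname{Fix}(T)$,

$$\|x-Tx\|^2\le\langle x-z,x-Tx\rangle,\qquad \|Tx-z\|^2\le\|x-z\|^2-\|x-Tx\|^2. \tag{2.1}$$

**Definition 2.2.** Let $0<\theta\le1$. We call (1.3) a *$\theta$-regular algorithm* for (1.4) if the following hold.

(a) $p\le1/\theta$ and $0<\gamma\|A\|^2\le2-\theta$.

(b) The $U_i$ are cutters with $\bigcap_i\operatorname{Fix}(U_i)=C$, and for all $x$,

$$\|x-U_ix\|\ge\theta\operatorname{dist}(x,\operatorname{Fix}(U_i)),\qquad \max_i\operatorname{dist}(x,\operatorname{Fix}(U_i))\ge\theta\operatorname{dist}(x,C).$$

(c) The $T_i$ satisfy the same conditions on $\mathcal K$, with $\{b\}$ in place of $C$.

For example, (1.5) is $\theta$-regular with $\theta=\min\{1,2-\gamma\|A\|^2\}$.

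A sequence $(x_n)$ is *Fejér monotone* with respect to $\Omega$ if $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $n$ and all $z\in\Omega$.

**Lemma 2.3** ([2, Theorem 2.16], [21, Lemma 2.5]). *Let $\Omega\neq\emptyset$. If $(x_n)$ is Fejér monotone with respect to $\Omega$ and all its weak cluster points lie in $\Omega$, then $x_n\rightharpoonup x^*\in\Omega$ and $P_\Omega x_n\to x^*$.*

The condition on cluster points holds when $\operatorname{res}(x_n)\to0$, because $\operatorname{res}$ is convex and continuous. We shall also need monotonicity with respect to approximate solutions.

**Definition 2.4.** Let $\kappa>0$. A sequence $(x_n)$ is *$\kappa$-Fejér* if $\operatorname{res}(x_n)\to0$ and

$$\|x_{n+1}-z\|\le\|x_n-z\|\quad\text{whenever } z\in C \text{ and } \operatorname{res}(z)\le\kappa\operatorname{res}(x_n).$$

**Lemma 2.5.** *Let $\Omega\ne\emptyset$, and let $(x_n)$ be generated by a $\theta$-regular algorithm. Then $(x_n)$ is Fejér monotone with respect to $\Omega$ and $\operatorname{res}(x_n)\to0$. The subsequence $(x_{np+1})_{n\ge0}$ is $(\theta^4/9)$-Fejér.*

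*Proof.* Put $r_n=(I-T_{[n]})Ax_n$, $x_n'=x_n-\gamma A^*r_n$ and $s_n=\|A\|\,\|x_{n+1}-x_n'\|$. Let $z\in C$ and $\eta=\operatorname{res}(z)$. By (2.1), $\langle r_n,Ax_n-Az\rangle\ge\|r_n\|^2-\eta\|r_n\|$. Hence

$$\begin{aligned}
\|x_{n+1}-z\|^2&\le\|x_n-z\|^2-\gamma\theta\|r_n\|^2+2\gamma\eta\|r_n\|-\|x_{n+1}-x_n'\|^2\\
&\le\|x_n-z\|^2-\frac{\gamma\theta}{2}\big(\|r_n\|^2+s_n^2\big)+\frac{2\gamma}{\theta}\eta^2 .
\end{aligned}$$

Taking $\eta=0$ gives Fejér monotonicity. Let $S_n$ be the sum of $\|r_k\|+s_k$ over $np<k\le(n+1)p$. Summing over this sweep and using the Cauchy–Schwarz inequality and $p\le1/\theta$, we get

$$\|x_{(n+1)p+1}-z\|^2\le\|x_{np+1}-z\|^2-\gamma\Big(\frac{\theta^2S_n^2}{4}-\frac{2\eta^2}{\theta^2}\Big). \tag{2.2}$$

With $z\in\Omega$, this shows that $S_n\to0$.

All the points $x_k$ and $x'_k$ of the sweep lie within $2S_n/\|A\|$ of $x_{np+1}$. Therefore, for each $i$, both $\operatorname{dist}(Ax_{np+1},\operatorname{Fix}(T_i))$ and $\|A\|\operatorname{dist}(x_{np+1},\operatorname{Fix}(U_i))$ are at most $2S_n+S_n/\theta$. It follows that

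$$\operatorname{res}(x_{np+1})\le3S_n/\theta^2.$$

Since $\operatorname{res}$ is $\|A\|$-Lipschitz, $\operatorname{res}(x_n)\to0$. Finally, if $\eta\le(\theta^4/9)\operatorname{res}(x_{np+1})$, then $\eta\le\theta^2S_n/3$, and the bracket in (2.2) is nonnegative. $\square$

An array is *computable site by site* if one algorithm approximates any requested entry to any requested accuracy. A sequence $(x_n)$ in $\mathcal H$ is *computable* if an algorithm, given $n$ and $k$, returns a finitely supported rational array within $2^{-k}$ of $x_n$.

We use three standard facts; see [17] for the first two and [18] for the third.

- (F1) *Recursion theorem.* For every computable transformation $\mathsf P\mapsto\mathsf P'$ of programs, there is a program $\mathsf P$ that prints the same list as $\mathsf P'$. It can be computed from a code of the transformation.
- (F2) There are disjoint recursively enumerable sets $Z_0,Z_1$ of nonnegative integers such that no computable set contains $Z_1$ and is disjoint from $Z_0$.
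- (F3) It is decidable whether a finite system of polynomial inequalities with rational coefficients has a real solution.

## 3 Main results

We begin with what translation invariance guarantees. By Lemma 2.5, the next theorem applies to every $\theta$-regular algorithm.

**Theorem 3.1.** *Let $\Omega\ne\emptyset$. Let $(x_n)$ be Fejér monotone with respect to $\Omega$, with $\operatorname{res}(x_n)\to0$, and let $x^*\in\Omega$ be its weak limit.*

*(i) $x_n\to x^*$ in $\ell^s$ for every $2<s\le\infty$.*

*(ii) If $\bar a=\sum_\nu a(\nu)$ has no nonzero nonnegative null vector, then $\|x_n-x^*\|\to0$. In particular, this holds for every scalar kernel with nonzero sum.*

*Proof.* (i) The sequence is bounded in $\ell^2$, so it suffices to treat $s=\infty$. Suppose that $|x_{n_k}(\nu_k)-x^*(\nu_k)|$ is bounded away from zero, with $n_k\to\infty$. Weak convergence forces $|\nu_k|\to\infty$. Passing to a subsequence, we have $x_{n_k}[-\nu_k]\rightharpoonup u$ with $u(0)\ne0$. Since $\operatorname{res}(x_n)\to0$ and $b[-\nu_k]\rightharpoonup0$, we get $u\ge0$ and $Au=0$.

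Consequently $x^*+\lambda u[\nu]\in\Omega$ for all $\lambda\ge0$ and all $\nu$. Letting $\lambda\to\infty$ in the Fejér inequality for this point shows that $\langle x_n,u[\nu]\rangle$ is nondecreasing in $n$. Hence

$$\langle x_{n_k},u[\nu_k]\rangle\le\langle x^*,u[\nu_k]\rangle .$$

The left side tends to $\|u\|^2>0$ and the right side tends to $0$, a contradiction.

(ii) By Gordan's theorem of the alternative, there is $c\in\mathbb R^{m'}$ such that every entry of $c^{\mathsf T}\bar a$ is at least $2$. Let $k(\nu)=e^{-\lambda|\nu|}$. As $\lambda\downarrow0$, the ratio $k(\nu-\nu')/k(\nu)$ tends to $1$ uniformly in $\nu\in\mathbb Z^d$ and $\nu'\in\operatorname{supp}a$. So we can fix $\lambda>0$ such that every entry of $(k*c^{\mathsf T}a)(\nu)$ is at least $k(\nu)$, for all $\nu$. Then

$$|x(\nu)|\le(k*c^{\mathsf T}Ax)(\nu)\qquad(x\in C,\ \nu\in\mathbb Z^d).$$

Now $k\in\ell^1$ and $AP_Cx_n\to b$. Thus $(P_Cx_n)$ is dominated by a sequence that converges in $\ell^2$, so its tails are uniformly small. It converges weakly to $x^*$, hence in norm. Since $x_n-P_Cx_n\to0$, the claim follows. $\square$

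We now construct the kernel for the negative results. From here on $d=2$, and sites are written $(j,t)$.

The idea is to store a number $\xi_i\in[0,1]$ as a plateau of height $\xi_i/N_i$ on a triangle with $N_i^2$ sites. The plateau has norm $\xi_i$, whereas the arrays that enclose it and read its height have norm $O(N_i^{-1/2})$. A Turing machine, simulated at exponentially small amplitude, then checks linear inequalities between the heights.

A *test* is a pair $(H,D)$, where $D\ge0$ is an integer, called the delay, and

$$H=\Big\{\xi\in\ell^2:\sum_i\lambda_i\xi_i\ge\lambda\Big\}.$$

The coefficients are integers, and only finitely many are nonzero. Our programs print finite or infinite lists of tests; ill-formed output is ignored.

Fix a deterministic Turing machine $\mathsf M$ with one two-way tape and four distinguished states, *clear*, *plus*, *minus* and *pay*. Its head moves by at most one cell per step, and it never halts. Its input is a program $\mathsf P$ and an integer $N\ge4$ in binary. Write $N_i=3^iN$.

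The machine starts at cell $0$ in state *clear* and simulates $\mathsf P$. Whenever $\mathsf P$ prints a test $(H,D)$, the machine interrupts the simulation and does the following, in this order.

1. It waits at least $D$ steps and then enters *clear*.
2. For each $i$ with $\lambda_i\ne0$, it spends $3^i|\lambda_i|$ steps at cell $N_i+1$, in state *plus* if $\lambda_i>0$ and in state *minus* if $\lambda_i<0$.
3. It spends $\max\{0,\lambda+\sum_i|\lambda_i|\}$ steps at cell $0$ in state *pay*.

These steps need not be consecutive, and the distinguished states occur at no other times. Such a machine is obtained from a universal one by adding tape tracks for counting and for marking cells.

Let $\Sigma$ be the finite set of cell contents. A content is a tape symbol, together with the state if the head is on the cell. Let $\sigma_t(j)$ be the content of cell $j$ at time $t$, and let $j_t$ be the position of the head. There is a map $\phi:\Sigma^3\to\Sigma$ such that

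$$\sigma_t(j)=\phi\big(\sigma_{t-1}(j-1),\sigma_{t-1}(j),\sigma_{t-1}(j+1)\big).$$

Let $\omega$ be the length of the input plus $2$. At time $t$, all cells with $|j|>\omega+t-2$ are then blank and do not carry the head. Put

$$\rho=\frac1{2|\Sigma|^3},\qquad\tau=\frac\rho2,\qquad\mu=\frac2N .$$

The unknown $u$ consists of the following nonnegative arrays in $\ell^2(\mathbb Z^2)$:

$$l_\pm,\quad c_\sigma\ (\sigma\in\Sigma),\quad g_1,\ g_2,\ v,\ w,\ y,\quad r_\pm,\ f,\ h.$$

The first group of inequalities simulates the machine. With $\chi_\sigma=1$ for the blank content and $\chi_\sigma=0$ otherwise, we require

$$l_\pm\le\rho\,l_\pm[\pm1,1]+\mu\big(\mathbf 1_{(\pm\omega,0)}+\mathbf 1_{(\pm(\omega-1),0)}\big), \tag{3.1}$$

$$\begin{aligned}c_\sigma\le{}&\rho\sum_{\phi(\alpha,\alpha',\alpha'')=\sigma}\min\{c_\alpha[1,1],\,c_{\alpha'}[0,1],\,c_{\alpha''}[-1,1]\}\\&+\chi_\sigma(l_++l_-)+\mu\sum_{|j|\le\omega-2,\ \sigma_0(j)=\sigma}\mathbf 1_{(j,0)} .\end{aligned} \tag{3.2}$$

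The second group lets a signal bounce between two rays. It allows $y$ to jump only along the path of the signal and along the horizontal ray:

$$g_1\le g_1[1,0]+N^{-1}\mathbf 1_{(N,0)},\qquad g_2\le g_2[2,1]+N^{-1}\mathbf 1_{(2N,N)}, \tag{3.3}$$

$$v\le v[1,1]+\min\{g_1,w/3\}+N^{-1}\mathbf 1_{(N,0)},\qquad w\le w[1,-1]+\min\{g_2,v\}, \tag{3.4}$$

$$|y-y[1,0]|\le v[1,0]+w,\qquad|y-y[0,1]|\le g_1+v+w. \tag{3.5}$$

The third group reads the plateaus and keeps a balance at the head. It uses four sums of the arrays $c_\sigma$:

- $c^+$ and $c^-$ are the sums over contents carrying the head in state *plus* and *minus*, respectively;
- $c^{\rm keep}$ is the sum over contents carrying the head in a state other than *clear*;
- $c^{\rm free}$ is the sum over all contents except those carrying the head in state *pay*.

We require

$$r_\pm\le\tau\,r_\pm[0,1]+\min\{2g_1,\ v[1,0]+w\pm(y-y[1,0])\}, \tag{3.6}$$

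$$f\ge\tau f[0,1]+N^{-1}\mathbf 1_{(0,0)},\qquad h\le c^{\rm keep},\qquad h\le F, \tag{3.7}$$

$$h+f\le F+c^{\rm free}, \tag{3.8}$$

where

$$F=\tau\big(h[-1,1]+h[0,1]+h[1,1]\big)+\min\{r_+,c^+\}+\min\{r_-,c^-\}.$$

Minima occur only on the larger side of an inequality, with positive coefficients. Absolute values occur only on the smaller side. Each inequality is therefore equivalent to finitely many linear ones, one for each choice of terms and signs.

So (3.1)–(3.8) can be written as $Bu\le b$. Here $B$ is convolution with a finitely supported rational kernel that depends only on $\mathsf M$. The array $b$ collects the impulses. It is rational, finitely supported, and computable from $\mathsf P$ and $N$.

We shall repeatedly use the following observation. If $\psi\in\ell^2(\mathbb Z^2)$, $\psi'\ge0$, $0<\beta\le1$ and $\nu\ne0$, then

$$\psi\le\beta\,\psi[\nu]+\psi'\quad\Longrightarrow\quad\psi\le\sum_{k\ge0}\beta^k\psi'[k\nu]. \tag{3.9}$$

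This follows by iteration, because $\psi$ vanishes at infinity.

**Lemma 3.2.** *Let $\bar c_\sigma(j,t)=\mu\rho^t$ if $t\ge0$, $|j|\le\omega+t$ and $\sigma_t(j)=\sigma$. Let $\bar l_\pm(j,t)=\mu\rho^t$ if $t\ge0$ and $\pm j\in\{\omega+t-1,\omega+t\}$. Let these arrays vanish elsewhere. Then they satisfy (3.1) and (3.2) with equality, and every nonnegative square summable solution of (3.1) and (3.2) has $c_\sigma\le\bar c_\sigma$.*

*Proof.* For the barred arrays, the sum of minima in (3.2) at $(j,t)$ equals $\mu\rho^{t-1}$ if $t\ge1$, $|j|\le\omega+t-2$ and $\sigma=\sigma_t(j)$. It vanishes otherwise. The remaining terms supply the initial row and the two blank cells at each end. This gives equality in (3.2), and equality in (3.1) is immediate.

For an arbitrary solution, (3.9) gives $l_\pm\le\bar l_\pm$. Let $M$ be the supremum of $c_\sigma(j,t)$ over all $\sigma$, $j$ and $t<0$. By (3.2), $M\le\rho|\Sigma|^3M=M/2$, so $M=0$. The right side of (3.2) is monotone, so induction on $t$ finishes the proof. $\square$

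Consider the disjoint triangles

$$\Pi_i=\{(j,t):t\ge0,\ j-t>N_i,\ j+t<3N_i\},\qquad i\ge0 .$$

Each is connected in the lattice and has $N_i^2$ sites.

**Lemma 3.3.** *Let $u\ge0$ be a square summable solution of $Bu\le b$, and put $\xi_i=N_i^{-1}\sum_{\nu\in\Pi_i}y(\nu)$. Then $\xi\in Y$, and $\xi\in H$ for every test $(H,D)$ printed by $\mathsf P$.*

*Proof.* By (3.3) and (3.9), $g_1$ is supported on $\{(j,0):j\ge N\}$ and $g_2$ on $\{(2s,s):s\ge N\}$. Let $\alpha(j)$ be the value of $\min\{g_1,w/3\}+N^{-1}\mathbf 1_{(N,0)}$ at $(j,0)$. Applying (3.9) to (3.4) gives two bounds:

- $v(j,t)\le\alpha(j-t)$ for $t\ge0$, and $v(j,t)=0$ for $t<0$;
- $w(j,t)\le\alpha(s)$ if $j+t=3s$ and $j-t\ge s$ for some integer $s\ge N$, and $w(j,t)=0$ otherwise.

Thus $\alpha(j)=0$ for $j<N$, and $\alpha(N)\le1/N$. For $j>N$ we have $\alpha(j)\le\alpha(j/3)/3$, where $\alpha$ is taken to vanish off the integers. By induction, $\alpha(N_i)\le1/N_i$ and $\alpha=0$ elsewhere. So $v$ and $w$ are supported on the unions of the rays

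$$V_i=\{j-t=N_i,\ t\ge0\}\quad\text{and}\quad W_i=\{j+t=3N_i,\ j-t\ge N_i\},$$

respectively, and $v\le1/N_i$ on $V_i$.

None of these rays meets $\Pi_i$. By (3.5), $y$ is constant on $\Pi_i$, with value $\xi_i/N_i$.

The rays also miss the infinite connected staircase

$$\{(j,t):j-t\in\{N_i-1,N_i-2\},\ j+t>N_i\},$$

which lies in $\{t\ge1\}$ and begins at $(N_i,1)$. So $y$ is constant on the staircase, and the constant is $0$ because $y\in\ell^2$. The second inequality in (3.5), at $(N_i,1)$, gives $y(N_i,0)=0$. The first, at $(N_i+1,0)$, gives $\xi_i\le1$. Also $\|\xi\|\le\|y\|$, so $\xi\in Y$.

The minimum in (3.6) is nonnegative by (3.5), and it vanishes off the row $t=0$. Hence, for $t\ge0$,

$$r_\pm(N_i+1,t)\le\tau^t\,\frac{1\pm\xi_i}{N_i},\qquad f(0,t)\ge\frac{\tau^t}{N}, \tag{3.10}$$

where the second bound comes from (3.7).

By Lemma 3.2 and (3.7), $h$ is supported on the sites $(j_t,t)$, $t\ge0$. Put $\zeta_t=N\tau^{-t}h(j_t,t)$. Then Lemma 3.2, (3.7), (3.8) and (3.10) give $\zeta_0=0$ and $0\le\zeta_t\le\Psi_t(\zeta_{t-1})$. Here $\Psi_t$ depends on the state at time $t$:

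$$\Psi_t(\zeta)=\begin{cases}0&\text{in state clear},\\ \zeta+3^{-i}(1\pm\xi_i)&\text{in state plus or minus at cell }N_i+1,\\ \zeta-1&\text{in state pay},\\ \zeta&\text{otherwise}.\end{cases} \tag{3.11}$$

When the machine has finished with a test $(H,D)$, we therefore have

$$0\le\zeta_t\le\sum_i\big(|\lambda_i|+\lambda_i\xi_i\big)-\max\Big\{0,\lambda+\sum_i|\lambda_i|\Big\}\le\sum_i\lambda_i\xi_i-\lambda .$$

Thus $\xi\in H$. $\square$

For $u$ as above, let $u^\circ$ denote $u$ with its component $y$ replaced by $0$.

**Lemma 3.4.** *Let $N\ge\omega$. For each $\xi\in Y$ there is $u(\xi)\ge0$ whose component $y$ equals $\xi_i/N_i$ on each $\Pi_i$ and vanishes elsewhere, with the following properties.*

*(i) If $D_*\ge 0$ is an integer and $\xi\in H$ for every printed test $(H,D)$ with $D<D_*$, then $\|(Bu(\xi)-b)_+\|\le2^{-D_*}$.*

*(ii) With a constant $K$ depending only on $\mathsf M$,*

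$$\|b\|+\|u^\circ(0)\|\le KN^{-1/2},\qquad\|u^\circ(\xi)-u^\circ(\xi')\|\le\frac KN\sum_i3^{-i}|\xi_i-\xi_i'| .$$

*Proof.* Take $l_\pm=\bar l_\pm$ and $c_\sigma=\bar c_\sigma$. For each $i$, assign the value $1/N_i$ to

- $g_1(s,0)$ and $g_2(2s,s)$, for $N_i\le s<N_{i+1}$;
- $v(N_i+s,s)$ and $w(2N_i+s,N_i-s)$, for $0\le s\le N_i$.

Define $r_\pm$ and $f$ by equality in (3.10). Put $\zeta_0=0$ and $\zeta_t=\max\{0,\Psi_t(\zeta_{t-1})\}$, and let $h(j_t,t)=\tau^t\zeta_t/N$. All other entries are zero.

Inequalities (3.1) and (3.2) hold by Lemma 3.2. Inequalities (3.3) hold because $g_1$ and $g_2$ do not increase along their rays. In (3.4), only the first site of each segment needs checking, and there the source term equals $1/N_i$.

The jumps of $y$ at the boundary of $\Pi_i$ are at most $1/N_i$. They occur along its base and its two sides, where $g_1$, $v$ and $w$ supply this amount. This gives (3.5). The minimum in (3.6) is then nonnegative everywhere and equals $(1\pm\xi_i)/N_i$ at $(N_i+1,0)$. This gives (3.6).

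Since $\zeta_t\le2t$ and $\tau=\rho/2$, all entries of $h$, $r_\pm$ and $f$ in row $t$ are at most $\mu\rho^t$. Hence (3.7) holds. For the same reason (3.8) holds, except possibly at the sites $(0,t)$ where the state is *pay*. There it is violated by $\tau^t(1-\zeta_{t-1})_+/N$.

If $\xi\in H$, the amount credited during the test $(H,D)$ is at least the number of payments, so this violation is zero. Under the hypothesis of (i), violations therefore occur only at times $t\ge D_*$. Inequality (3.8) accounts for four rows of $B$. Hence

$$\|(Bu(\xi)-b)_+\|\le\sum_{t\ge D_*}2\tau^t/N\le2^{-D_*}.$$

For (ii), the squared norms of $g_1,g_2,v,w$ are $O(\sum_i1/N_i)=O(1/N)$. Those of $b$, $l_\pm$ and $c_\sigma$ are $O(\omega/N^2)$. Those of $r_\pm$, $f$ and $h$ are $O(1/N^2)$.

In $u^\circ$, only $r_\pm$ and $h$ depend on $\xi$. The required estimate for $r_\pm$ follows from (3.10). For $h$ it follows from

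$$|\zeta_t(\xi)-\zeta_t(\xi')|\le t\sum_i3^{-i}|\xi_i-\xi'_i|,$$

which is obtained from (3.11) by induction. $\square$

Slack variables now bring the system into the form (1.4).

**Theorem 3.5.** *There is a finitely supported rational matrix kernel $a$ on $\mathbb Z^2$, with $AA^*\ge I$, that has the following property. From a program $\mathsf P$ and a rational $\varepsilon>0$ one can compute a finitely supported rational $b$ and a linear isometry $J:\ell^2\to\mathcal H$. The vectors $Je_i$ are rational, have disjoint finite supports, and are computable from $i$. Moreover:*

*(i) If $x\in\Omega$, then $J^*x\in Y$, and $J^*x\in H$ for every test $(H,D)$ printed by $\mathsf P$.*

*(ii) There is a map $E:Y\to\mathcal H$ such that $L(\xi):=J\xi+E(\xi)\in C$ and*

$$J^*E(\xi)=0,\qquad\|E(\xi)\|\le\varepsilon,\qquad\|E(\xi)-E(\xi')\|\le\varepsilon\sum_i3^{-i/2}|\xi_i-\xi_i'| .$$

*(iii) If $\xi\in Y$ and $\xi\in H$ for every printed test $(H,D)$ with $D<D_*$, then $\operatorname{res}(L(\xi))\le2^{-D_*}$.*

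*In particular, $J^*\Omega$ is exactly the intersection of $Y$ with the printed half-spaces, and $L$ maps this intersection into $\Omega$.*

*Proof.* Let $x=(u,s)$ and $Ax=Bu+s$. Then $AA^*=BB^*+I$. Let $Je_i$ have component $y$ equal to $1/N_i$ on $\Pi_i$, with all other entries zero. These vectors are orthonormal, and (i) is Lemma 3.3.

Put $L(\xi)=\big(u(\xi),(b-Bu(\xi))_+\big)\in C$. Then $AL(\xi)-b=(Bu(\xi)-b)_+$, which gives (iii). Moreover

$$E(\xi)=\big(u^\circ(\xi),\ (b-Bu^\circ(\xi)-AJ\xi)_+\big),$$

so $J^*E(\xi)=0$.

The component $y$ enters $B$ only through the differences $y-y[1,0]$ and $y-y[0,1]$. The triangle $\Pi_i$ has $O(N_i)$ boundary edges, so $\|AJe_i\|=O(N_i^{-1/2})$. With Lemma 3.4(ii), this yields a constant $K'$, depending only on $\mathsf M$, such that

$$\|E(0)\|\le K'N^{-1/2},\qquad\|E(\xi)-E(\xi')\|\le K'N^{-1/2}\sum_i3^{-i/2}|\xi_i-\xi'_i| .$$

Choose $N\ge\max\{4,\omega\}$ with $4K'N^{-1/2}\le\varepsilon$. This is possible because $\omega$ grows logarithmically in $N$. Since $\sum_i3^{-i/2}<5/2$, (ii) follows. $\square$

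Next we use the delays to lead the iterates along a curve with no limit in norm.

**Theorem 3.6.** *Let $a$ be the kernel of Theorem 3.5, and let $\kappa,\delta\in(0,1)$. There is a finitely supported rational $b$ such that $\Omega\ne\emptyset$, $\operatorname{dist}(0,\Omega)\le1+\delta$, and every $\kappa$-Fejér sequence satisfies*

$$\operatorname{dist}(x_n,\Omega)\ge1-\delta-\|x_1\|\qquad(n\ge1). \tag{3.12}$$

*Proof.* Decreasing $\kappa$ and $\delta$, we may assume that they are rational. Put $\varepsilon=\delta^2/100$.

*Step 1: the curve.* Let $e_0'=-e_0$ and $e_i'=e_i$ for $i\ge1$. Let $M_i=2^i\lceil8/\varepsilon\rceil$. Enumerate the rational unit vectors

$$\frac{1-s^2}{1+s^2}\,e_i'+\frac{2s}{1+s^2}\,e_{i+1}',\qquad i\ge0,\quad s=0,\frac1{M_i},\dots,\frac{M_i-1}{M_i},$$

as $\pi^0,\pi^1,\dots$, in lexicographic order of $(i,s)$. They run along consecutive quarter circles.

Put $\xi^k=e_0+\pi^k\in Y$, so that $\xi^0=0$ and $\|\xi^k\|\le\sqrt2$. Each coordinate of $(\xi^k)$ has total variation at most $2$, and

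$$\sum_k\|\xi^{k+1}-\xi^k\|^2\le\sum_i4/M_i\le\varepsilon . \tag{3.13}$$

Define the rational half-spaces

$$H_k=\{\xi:\langle\xi-\xi^k,\xi^{k+1}-\xi^k\rangle\ge0\}.$$

We claim that

$$e_0\in H_k\quad\text{and}\quad\xi^l\in H_k\ \text{ for all } l\ge k. \tag{3.14}$$

The case $l=k$ is trivial. For $\xi=e_0+\pi$, the inner product defining $H_k$ equals

$$\langle\pi,\pi^{k+1}-\pi^k\rangle+1-\langle\pi^k,\pi^{k+1}\rangle.$$

It suffices to show that the first term is nonnegative. This is clear for $\pi=0$. Let $\pi=\pi^l$ with $l>k$, and let $\pi^k,\pi^{k+1}$ lie on the closed quarter circle from $e'_i$ to $e'_{i+1}$. If $\pi^l$ also lies on it, then $\pi^l$ makes a smaller angle with $\pi^{k+1}$ than with $\pi^k$. Otherwise $\pi^l$ is orthogonal to $e'_i$ and has a nonnegative component along $e'_{i+1}$. In both cases the term is nonnegative, which proves (3.14).

*Step 2: the program.* Given a program $\mathsf P$, let $b$ and $J$ be supplied by Theorem 3.5. For integers $k\ge0$ and $R\ge1$, let $G_{k,R}$ be the set of $x\in\mathcal H$ such that

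- $\|x\|\le4$;
- at every site of $[-R,R]^2$, the entries of $x$ are at least $-1/R$ and the entries of $Ax-b$ have modulus at most $1/R$;
- $\langle J^*x-\xi^k,\xi^{k+1}-\xi^k\rangle\le-2^{-k}\varepsilon$.

The last two conditions involve finitely many entries of $x$, and the other entries may be set to zero. So emptiness of $G_{k,R}$ is decidable by (F3).

These sets are weakly compact and decrease with $R$. A point in all of them would be a solution $x$ with $J^*x\notin H_k$. Hence, *if $\mathsf P$ prints $H_k$, then $G_{k,R}$ is empty for all large $R$.*

Let $\mathsf P'$ be the following program. It sets $D_0=R_{-1}=0$. Then, for $k=0,1,\dots$, it

1. prints $(H_k,D_k)$;
2. searches for the least $R_k>R_{k-1}$ with $G_{k,R_k}=\emptyset$;
3. takes the least $D_{k+1}>D_k$ with $2^{-D_{k+1}}\le\kappa/R_k$.

By (F1), choose $\mathsf P$ that prints the same list as $\mathsf P'$. Each search begins after the corresponding half-space has been printed. By induction, every search terminates, and the list is $(H_k,D_k)_{k\ge0}$. We use the data $b$ of this program.

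By (3.14), $L(e_0)\in\Omega$, and its norm is at most $1+\varepsilon$. Put $z_k=L(\xi^k)\in C$ and $E_k=E(\xi^k)$. Theorem 3.5 and Step 1 give

$$\operatorname{res}(z_k)\le2^{-D_{k+1}}\le\kappa/R_k,\qquad\|z_k\|\le2,\qquad\sum_k\|E_{k+1}-E_k\|\le5\varepsilon. \tag{3.15}$$

*Step 3: the iterates follow the curve.* Let $(x_n)$ be $\kappa$-Fejér. We may assume $\beta:=1-\delta-\|x_1\|>0$. Fejér monotonicity with respect to $L(e_0)$ gives $\|x_n\|\le4$.

Let $n_k$ be the least $n$ with $\operatorname{res}(x_n)\le1/R_k$. The sequence $(n_k)$ is nondecreasing. By (3.15) and Definition 2.4,

$$\|x_{n+1}-z_k\|\le\|x_n-z_k\|\qquad(n<n_k). \tag{3.16}$$

Since $\|A\|\ge1$, the point $x_{n_k}$ satisfies the first two conditions defining the empty set $G_{k,R_k}$. It therefore violates the third. Using $J^*z_k=\xi^k$ and $\|x_{n_k}-z_k\|\le6$, we obtain

$$\begin{aligned}
\langle x_{n_k}-z_k,z_{k+1}-z_k\rangle&=\langle J^*x_{n_k}-\xi^k,\xi^{k+1}-\xi^k\rangle+\langle x_{n_k}-z_k,E_{k+1}-E_k\rangle\\
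&\ge-2^{-k}\varepsilon-6\|E_{k+1}-E_k\|.
\end{aligned}$$

Put $\Delta_k=\|x_{n_k}-z_k\|$. We have $\|z_{k+1}-z_k\|^2=\|\xi^{k+1}-\xi^k\|^2+\|E_{k+1}-E_k\|^2$ and $\|E_{k+1}-E_k\|\le1$. So (3.16), applied with $k+1$, gives

$$\Delta_{k+1}^2\le\|x_{n_k}-z_{k+1}\|^2\le\Delta_k^2+\|\xi^{k+1}-\xi^k\|^2+2^{1-k}\varepsilon+13\|E_{k+1}-E_k\| .$$

Also $\Delta_0\le\|x_1-z_0\|\le\|x_1\|+\varepsilon$. Summing and using (3.13) and (3.15), we arrive at

$$\Delta_k\le\|x_1\|+\varepsilon+\sqrt{70\varepsilon}\le\|x_1\|+\delta\qquad(k\ge0). \tag{3.17}$$

For $i\ge1$, let $k(i)$ be the index with $\xi^{k(i)}=e_0+e_i$. By (3.17), $\langle x_{n_{k(i)}},Je_i\rangle\ge\beta$. As $Je_i\rightharpoonup0$, this forces $n_{k(i)}\to\infty$.

Now fix $n$ and $z\in\Omega$. For all large $i$,

$$\|x_n-z\|\ge\|x_{n_{k(i)}}-z\|\ge\beta-\langle z,Je_i\rangle .$$

Letting $i\to\infty$ proves (3.12). $\square$

**Corollary 3.7.** *(i) For the kernel of Theorem 3.5 and any $\theta\in(0,1]$ and $\delta\in(0,1)$, there is a finitely supported rational $b$ with $\Omega\neq\emptyset$ such that every $\theta$-regular algorithm started at $x_1=0$ satisfies*

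$$\operatorname{dist}(x_n,\Omega)\ge(1-\delta)\operatorname{dist}(x_1,\Omega)>0\qquad(n\ge1). \tag{3.18}$$

*(ii) There is a finitely supported rational matrix kernel on $\mathbb Z^2$ with the following property. For every $\delta\in(0,1)$ there is a finitely supported rational $b$ with $\Omega\neq\emptyset$ such that algorithm (1.5), started at $0$, satisfies (3.18) for all $\gamma\in(0,2/\|A\|^2)$.*

*In both cases the iterates converge to a solution uniformly but not in norm.*

*Proof.* For (i), apply Theorem 3.6 with $\kappa=\theta^4/9$ and $\delta/2$ in place of $\delta$. By Lemma 2.5, (3.18) holds along $(x_{np+1})$. It then holds for all $n$, because $\operatorname{dist}(x_n,\Omega)$ is nonincreasing.

For (ii), add one scalar channel $o\ge0$ and the equation $Mo=0$, where $M\ge2\|A\|$ is an integer. The enlarged operator has norm $M$, so its admissible step sizes satisfy $\gamma\|A\|^2\le1$. The new channel stays zero, and the other channels follow a $1$-regular algorithm. Thus (i) applies.

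Uniform convergence follows from Theorem 3.1. $\square$

**Remark 3.8.** Since $AA^*\ge I$, the operator $A$ is surjective, and the Landweber iteration without the sign constraint converges linearly. The failure of norm convergence is thus due to nonnegativity.

Theorem 3.6 also covers alternating projections $x_{n+1}=P_CP_Vx_n$, $x_1=0$, where $V=\{x:Ax=b\}$. Indeed, write $d_V$ for the distance to $V$. Then $d_V(x)\le\|Ax-b\|\le\|A\|d_V(x)$, and for $z\in C$,

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-d_V(x_n)\big(d_V(x_n)-2d_V(z)\big).$$

So this sequence is $1/(2\|A\|)$-Fejér.

Likewise, consider (1.5) from $x_1=0$ with the self-adaptive steps of [15],

$$\gamma_n=\lambda\|Ax_n-b\|^2/\|A^*(Ax_n-b)\|^2,\qquad 0<\lambda<2,$$

the sequence being held constant if $Ax_n=b$. Each step decreases $\|x_n-z\|^2$ by at least $\gamma_n\operatorname{res}(x_n)\big((2-\lambda)\operatorname{res}(x_n)-2\operatorname{res}(z)\big)$, and $\gamma_n\ge\lambda/\|A\|^2$. So this sequence is $(1-\lambda/2)$-Fejér.

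By Lemma 2.3, the limiting error $\lim_n\|x_n-x^*\|$ equals $\lim_n\operatorname{dist}(x_n,\Omega)$. It cannot be estimated from the data, even roughly.

**Corollary 3.9.** *Let $a$ be the kernel of Theorem 3.5, let $0<\gamma\|A\|^2\le1$, and let $\delta\in(0,1/2)$ be rational. Consider finitely supported rational $b$ with $\operatorname{dist}(0,\Omega)\le1+\delta$ for which the limiting error of (1.5), started at $0$, is either at most $\delta$ or at least $1-\delta$. No algorithm decides from $b$ which alternative holds.*

*Proof.* Let $\mathsf T$ be a Turing machine, and take $\kappa=1/9$. Modify $\mathsf P'$ in the proof of Theorem 3.6 so that it stops after round $k$ if $\mathsf T$ halts within $k$ steps. By (F1), $b$ is computable from $\mathsf T$. In either case $L(e_0)\in\Omega$.

If $\mathsf T$ never halts, (3.12) holds. If the program stops after round $k$, then $z_k\in\Omega$ by (3.14), and the proof of (3.17) remains valid up to the index $k$. Hence $\operatorname{dist}(x_{n_k},\Omega)\le\delta$. A decision algorithm would therefore solve the halting problem. $\square$

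Norm convergence can be restored by modifying the algorithm, as in [3, 20]. Our last theorem shows that no computable modification can have a computable rate, even on one fixed problem.

**Theorem 3.10.** *For the kernel of Theorem 3.5 there is a finitely supported rational $b$ such that $\Omega\ne\emptyset$ and the following hold.*

*(i) No point of $\Omega$ is computable site by site.*

*(ii) Let $(x_n)$ be a computable sequence in $\mathcal H$, and let $(\varepsilon_n)$ be a computable nonincreasing sequence of positive rationals tending to $0$. Then $\operatorname{dist}(x_n,\Omega)\ge\varepsilon_n$ for all large $n$.*

*Proof.* Let $Z_0,Z_1$ be as in (F2). Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable functions on the nonnegative integers. Apply Theorem 3.5 to a program that prints, with delay $0$, the inequalities

$$\xi_{2i}\le0\quad(i\in Z_0),\qquad\xi_{2i}\ge2^{-i}\quad(i\in Z_1),$$

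$$\xi_{2\varphi_j(k)+1}\ge2^{-k}\quad(j\le k,\ \varphi_j(k)\text{ defined}).$$

Consider the least nonnegative sequence satisfying the lower bounds. It also satisfies the upper bounds, and its entries are at most $1$. Its squared norm is at most $\sum_i4^{-i}+\sum_k(k+1)4^{-k}<\infty$. Hence $\Omega\ne\emptyset$.

(i) Suppose that $x\in\Omega$ is computable site by site. Then we can compute, from $i$, a rational number within $2^{-i-2}$ of $\langle x,Je_{2i}\rangle$. The set of $i$ for which this number exceeds $2^{-i-1}$ is computable, contains $Z_1$ and is disjoint from $Z_0$. This contradicts (F2).

(ii) Let $n(k)$ be the least $n$ with $\varepsilon_n\le2^{-k-2}$. Then $n(k)$ is computable, nondecreasing and unbounded.

Approximate $x_1,\dots,x_{n(k)}$ within $2^{-k-1}$ by finitely supported arrays. Let $I(k)$ be the least index such that all these arrays vanish on the support of $Je_{2I(k)+1}$. The function $I$ is total and computable, so $I=\varphi_j$ for some $j$.

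For $k>j$, $z\in\Omega$ and $n(k-1)\le n\le n(k)$, Theorem 3.5(i) gives

$$\|z-x_n\|\ge\langle z-x_n,Je_{2I(k)+1}\rangle\ge2^{-k}-2^{-k-1}\ge\varepsilon_n .$$

These intervals cover all large $n$. $\square$

**Remark 3.11.** For rational $\gamma$ and $x_1=0$, the iterates of (1.5) form a computable sequence. On the problem of Theorem 3.10 their uniform convergence has no computable rate, since such a rate would make the limit computable site by site.

**Remark 3.12.** The construction uses two lattice dimensions and a large, fixed number of channels. We do not know whether norm convergence can fail on $\mathbb Z$, or for a scalar kernel with zero sum. The affine subspace in Remark 3.8 has infinite codimension, so our example does not address the finite-codimensional question of [1, 6].
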